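# The actor–critic algorithm as simulated annealing: an exact criterion for vanishing exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two time scale actor–critic algorithm controls a finite discounted Markov decision process on-line, trying a random action with probability $\epsilon_n\downarrow0$. For every transition law and almost every cost function, it is shown to be asymptotically optimal from all initial conditions if and only if $\sum_n\epsilon_n^{d^*}=\infty$. The integer $d^*$ is the depth of the deepest trap of the process. Among such schedules, the least growth exponent of the regret is $1-1/d^*$. The same results hold for $\epsilon$-greedy Q-learning. No irreducibility or lower bound on update frequencies is assumed, and bounded delays are allowed.

**Keywords.** Actor–critic algorithm; Markov decision processes; adaptive control; $\epsilon$-greedy exploration; simulated annealing; asynchronous stochastic approximation.

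## 1. Introduction

A Markov decision process (MDP) with known transition probabilities is solved by dynamic programming. When they are unknown, the two classical iterations have counterparts that work from observed transitions: Q-learning for value iteration (Watkins & Dayan 1992) and the actor–critic algorithm for policy iteration (Barto *et al* 1983). Borkar & Konda (1997) formulated the latter on two time scales, with a fast critic that evaluates the policy and a slow actor that improves it. Their analysis concerns a simulator that updates every state–action pair a positive fraction of the time.

A controller that learns while it operates cannot afford this, since it would use bad actions a positive fraction of the time. Borkar & Konda therefore suggested trying a random action with a slowly falling probability $\epsilon_n$. They noted the likeness to simulated annealing, and left open both the asymptotic optimality of such a scheme and the precise rate at which $\epsilon_n$ may fall. For annealing, the corresponding question has a complete answer. Hajek (1988) showed that temperatures $T_n\downarrow0$ succeed if and only if $\sum_n e^{-d/T_n}=\infty$, where $d$ is the depth of the deepest local minimum that is not global.

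Later work on learning has given sufficient conditions and performance bounds. Konda & Borkar (1999) and Bhatnagar *et al* (2023) retain the frequency assumption. Singh *et al* (2000) treat policies that become greedy while trying every action infinitely often. Khodadadian *et al* (2023) bound the error of an actor–critic algorithm with $\epsilon$-greedy sampling under ergodicity assumptions. Hamza & Chen (2026) need only one irreducible policy, and decouple exploration from the policies being learnt. Singh *et al* (2026) bound the regret of on-line Q-learning with smoothed $\epsilon_n$-greedy exploration. Closest in spirit is the work of Dann *et al* (2022), whose bounds depend on how easily a policy can be improved by myopic exploration. We know of no earlier condition on the schedule that is both necessary and sufficient for a given MDP.

Our aim is to supply one. We attach to an MDP with $s$ states an integer $d^*\le s$. In the absence of ties between actions, we prove that asymptotic optimality from all initial conditions is equivalent to
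$$\sum_n\epsilon_n^{d^*}=\infty .$$
The schedule $\epsilon_n\propto n^{-1/d^*}$ has regret $n^{1-1/d^*+o(1)}$, and no schedule meeting the criterion has a smaller exponent. The number $d^*$ depends on the costs as well as on the transition graph. The criterion can hold even though many pairs are tried only finitely often.

There are two obstacles. First, the components of the algorithm are updated at incomparable rates, so the actor at one state can be much faster than the critic at another. The usual reduction to a differential equation is then unavailable, and policy iteration with arbitrarily ordered updates can cycle (Williams & Baird 1993). We show that the order imposed by a single trajectory prevents this. Secondly, the limiting policy may have several recurrent classes, between which the process moves ever more rarely. Counting the random actions needed to reach a state therefore does not give the right exponent.

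Section 2 describes the algorithm and defines $d^*$. Section 3 treats Markov chains with rare transitions. Section 4 proves convergence without frequency assumptions, and § 5 derives the criterion and the regret exponent. Examples follow in § 6 and open problems in § 7.

Several ideas are borrowed. Orders of recurrence and their balance across cuts are due to Connors & Kumar (1989), and their pathwise form to Borkar (1992). Section 3 is a self-contained version of facts from that theory and from Tsitsiklis (1989). The use of a one-sided Bellman residual goes back to Williams & Baird (1993); see also Tsitsiklis (2002). The main new step in the convergence proof is lemma 5.

## 2. MDPs and the feedback actor–critic algorithm

Let $S=\{1,\dots,s\}$ be the state space and $A$ a finite action space with $|A|\ge2$. There are $N=s|A|$ *pairs* $x=(i,u)$. Each has a cost $k(x)\in[0,1)$ and a transition law $p_x$ on $S$. Write $p_xV=\sum_jp_x(j)V(j)$. The discount factor is $\alpha\in(0,1)$, and $H=1/(1-\alpha)$.

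For a stationary policy $v:S\to A$, let $V_v$ be its discounted cost and $Q_v(x)=k(x)+\alpha p_xV_v$. Let $V^*,Q^*$ be the optimal counterparts, and put
$$\Phi(i,u)=Q^*(i,u)-V^*(i)\ge0 .$$

The state and action at time $n$ are $X_n$ and $Z_n$, and $x_n=(X_n,Z_n)$. The history up to and including $X_n$ is $\mathcal F_n$. Following Schäl (1987), call the control *asymptotically optimal* if
$$E\Big[\sum_{m\ge0}\alpha^mk(x_{n+m})-V^*(X_n)\Big]\to0 .$$
This expectation equals $\sum_m\alpha^mE\Phi(x_{n+m})$, so the requirement is equivalent to
$$E\,\Phi(x_n)\to0. \tag{1}$$

The algorithm keeps a randomised policy $\pi_n$ and estimates $Q_n$. Put $V_n(i)=\sum_u\pi_n(i,u)Q_n(i,u)$. The local clocks $\nu_n(i)$ and $\nu_n(x)$ count the occurrences of a state and of a pair at times $0,\dots,n$, with $\nu_{-1}=0$. With step-sizes $a_n=a(\nu_n(X_n))$ and $b_n=b(\nu_n(x_n))$, the updates are
$$Q_{n+1}(x_n)=Q_n(x_n)+b_n\big[k(x_n)+\alpha V_{n-\tau_n}(X_{n+1})-Q_n(x_n)\big], \tag{2}$$
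$$\pi_{n+1}(X_n,u)=\pi_n(X_n,u)\big[1+a_n\big(V_n(X_n)-Q_n(X_n,u)\big)\big],\qquad u\in A. \tag{3}$$
All other components are unchanged. The delays $0\le\tau_n\le\min(n,\bar\tau)$ are generated from the history by any fixed, possibly randomised, rule. The conditional law of $Z_n$ given $\mathcal F_n$ is
$$\rho_n(u)=(1-\epsilon_n)\pi_n(X_n,u)+\epsilon_n/|A|, \tag{4}$$
where $\epsilon_n\in(0,1/2]$ is deterministic, nonincreasing and tends to zero.

We take $Q_0\in[0,H]^{S\times A}$, $\pi_0>0$, $0<a(m)<1-\alpha$ and $0<b(m)\le1$. Then $Q_n$ stays in $[0,H]^{S\times A}$ and $\pi_n$ remains a strictly positive policy. We assume
$$a(m)=m^{-1+o(1)},\qquad ma(m)\to\infty,\qquad b(m)=m^{-\beta+o(1)},\quad \tfrac34<\beta<1. \tag{5}$$
For example, one may use $a(m)=\ln m/m$ and $b(m)=m^{-4/5}$ for large $m$.

The actor (3) has the drift used by Borkar & Konda. Their update draws a fresh simulated transition for each action it updates. On-line, only the chosen action yields a transition, so we use the running estimates $Q_n$ instead. The condition $ma(m)\to\infty$ makes (4) the only lasting source of exploration. If instead $\limsup ma(m)<1-\alpha$, the actor by itself keeps trying every action at each state that it keeps visiting.

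By *Q-learning* we mean (2) and (4), with (3) replaced by a fixed rule that concentrates $\pi_n(i,\cdot)$ on the minimisers of $Q_n(i,\cdot)$.

The exact criterion will be proved in the absence of ties:

**(N)** $Q_v(i,u)\ne V_v(i)$ for every stationary policy $v$, state $i$ and action $u\ne v(i)$.

This difference is linear in the costs, and $k(i,u)$ enters it with coefficient one. So for any transition law, (N) holds outside finitely many hyperplanes of cost functions. It implies that each state has exactly one optimal action.

We now define the depth. The *graph* of a set $E$ of pairs has an edge $i\to j$ whenever $p_{(i,u)}(j)>0$ for some $(i,u)\in E$. Call $E$ *balanced* if every edge lies on a directed cycle. Equivalently, for each $B\subset S$, some edge leaves $B$ if and only if some edge enters $B$.

**Definition.** A *well of depth* $d\ge1$ consists of a stationary policy $v$ and nonempty sets $S_0\subseteq\dots\subseteq S_{d-1}\subseteq S$ such that, with $S_{-1}=\emptyset$, each of the sets
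$$E_l=\{(i,v(i)):i\in S_l\}\cup(S_{l-1}\times A),\qquad 0\le l<d,$$
is balanced. The well is *connected* if the graph of $E_{d-1}$ is strongly connected on $S_{d-1}$. It is a *trap* if

- **(T1)** $Q_v(i,u)\ge V_v(i)$ for all $(i,u)\in E_{d-1}$;
- **(T2)** $\Phi(i,v(i))>0$ for some $i\in S_0$.

The *critical depth* $d^*$ is the greatest depth of a trap, or zero if there is none.

Informally, $S_l$ holds the states occupied with frequency at least of order $\epsilon^l$. Condition (T1) says that no action tried within the well improves on $v$. Condition (T2) says that $v$ nevertheless errs where the process spends its time.

Three elementary facts will be used.

First, $d^*\le s$. Indeed, if $S_l=S_{l-1}$ in a trap, this set is closed under all actions. By (T1), $V_v$ solves the dynamic programming equations on it, contrary to (T2).

Secondly, (N) implies $d^*\ge1$: take a policy that errs at every state, and one of its recurrent classes.

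Thirdly, there is a connected trap of every depth $1\le d\le d^*$. To obtain it, keep the first $d$ sets of a deepest trap. Then intersect them with a strongly connected component of the graph of $E_{d-1}$ that contains a state as in (T2).

## 3. Markov chains with rare transitions

We shall often use Lévy's form of the Borel–Cantelli lemma (see Freedman 1973). For an adapted sequence of uniformly bounded nonnegative variables, their sum and the sum of their conditional expectations given the past converge or diverge together, almost surely. When they diverge, the ratio of the partial sums tends to one. The letter $\Gamma$ denotes finite constants whose value may change.

In this section $D\ge0$ is an integer with
$$\sum_n\epsilon_n^D=\infty,\qquad\sum_n\epsilon_n^{D+1}<\infty . \tag{6}$$
Fix a connected well of depth $D+1$. Put $C=S_D$ and $h(i)=\min\{l:i\in S_l\}$. For $g:C\to\{0,1,\dots,\infty\}$ let
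$$E^g_l=\{(i,u)\in E_D:\ g(i)+I\{u\ne v(i)\}\le l\}.$$
Thus $E^h_l=E_l$.

**Lemma 1.** *If $\min g=0$ and $E_l^g$ is balanced for $0\le l\le D$, then $g=h$.*

*Proof.* Let $m=\min(g-h)\le0$, and let $B$ be the set on which this minimum is attained. Suppose $B\ne C$. Let $l\le D$ be least such that $E_l$ has an edge between $B$ and $C\setminus B$, in either direction. By balance it has an edge leaving $B$. The pair producing this edge belongs to $E^g_{l+m}$.

Hence some $(i,u)\in E^g_{l+m}$ with $i\notin B$ produces an edge entering $B$. Since $h(i)<g(i)-m$, this pair lies in $E_{l-1}$, contrary to the choice of $l$. So $g=h+m$, and comparing minima gives $m=0$. $\square$

Let $P_\epsilon$ be the following transition matrix on $C$. On $S_{D-1}$, use $v$ with probability $1-\epsilon$ and a uniform action otherwise. On $C\setminus S_{D-1}$, always use $v$. This matrix is irreducible for $0<\epsilon\le1/2$. Let $\mu_\epsilon$ be its stationary law.

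**Lemma 2.** *There are $c_i>0$ with $\mu_\epsilon(i)\sim c_i\epsilon^{h(i)}$ as $\epsilon\to0$. Let $Y_n$, $n\ge n_0$, be a Markov chain on $C$ with transition matrices $P_{\epsilon_n}$ and any initial law. For $i\in C$ and each integer $q\ge D-h(i)$,*
$$\sup_M\Big|\sum_{n=n_0}^M\epsilon_n^q\big(P(Y_n=i)-\mu_{\epsilon_n}(i)\big)\Big|<\infty. \tag{7}$$
*Moreover, $P(Y_n\notin S_0)\to0$, and $\limsup_nP(Y_n=i)\ge c_i$ for $i\in S_0$.*

*Proof.* Each $\mu_\epsilon(i)$ is a positive rational function of $\epsilon$. It is therefore asymptotic to $c_i\epsilon^{g(i)}$ for some integer-valued $g$ with $\min g=0$. The stationary flows into and out of any set are equal, so each $E^g_l$ is balanced. Lemma 1 gives $g=h$.

Let $T_\epsilon(j,i)$ be the mean time to hit $i$ from $j$, with $T_\epsilon(i,i)=0$. The mean return time to $j$ is $1/\mu_\epsilon(j)$. So for every edge $j\to j'$,
$$T_\epsilon(j',j)\le\frac1{\mu_\epsilon(j)P_\epsilon(j,j')}\le\Gamma\epsilon^{-D}.$$
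By strong connectivity, all hitting times obey such a bound. The function $G_\epsilon=\epsilon^q\mu_\epsilon(i)T_\epsilon(\cdot,i)$ is thus bounded and rational in $\epsilon\in(0,1/2]$, and hence Lipschitz in $\epsilon$. It satisfies
$$P_\epsilon G_\epsilon-G_\epsilon=\epsilon^q\big(I\{\cdot=i\}-\mu_\epsilon(i)\big).$$
The sum in (7) therefore equals $\sum_nE[G_{\epsilon_n}(Y_{n+1})-G_{\epsilon_n}(Y_n)]$. This telescopes, up to an error of at most $\Gamma\sum_n(\epsilon_n-\epsilon_{n+1})$, which proves (7).

Taking $q=D$ gives the last assertion, and also $\liminf_nP(Y_n\notin S_0)=0$. To turn this into a limit, choose $\Lambda$ with $\Lambda\mu_\epsilon(i)\ge1$ for all $i\in S_0$ and $\epsilon\le 1/2$. Put
$$J_n=\sum_{i\in C}\big(P(Y_n=i)-\Lambda\mu_{\epsilon_n}(i)\big)^+\le P(Y_n\notin S_0).$$
A stochastic matrix does not increase the mass of the positive part of a vector, and $\mu_\epsilon$ is Lipschitz in $\epsilon$. Hence $J_{n+1}\le J_n+\Gamma(\epsilon_n-\epsilon_{n+1})$. Since $\liminf J_n=0$, it follows that $J_n\to0$. Finally,
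$$P(Y_n\notin S_0)\le J_n+\Lambda\mu_{\epsilon_n}(C\setminus S_0)\to0.\qquad\square$$

For an adapted $S$-valued process $X_n$, let $\delta_n$ be the total variation distance between $P(X_{n+1}\in\cdot\mid\mathcal F_n)$ and $P_{\epsilon_n}(X_n,\cdot)$. Set $\delta_n=1$ if $X_n\notin C$.

**Lemma 3.** *For each $n_0$ there is, on an enlarged probability space, a chain $Y^{n_0}$ as in lemma 2 such that*
$$P\Big(\sum_n\delta_n<\infty,\ \ X_n\ne Y^{n_0}_n\text{ for some }n\ge n_0\Big)\to0\qquad\text{as }n_0\to\infty .$$

*Proof.* Start the chain at $X_{n_0}$ if that state is in $C$, and anywhere in $C$ otherwise. Couple the transitions maximally until the processes differ. Their conditional probability of separating at step $n$ is at most $\delta_n$. For $\eta<1$, the probability that they ever differ while $\sum_{n\ge n_0}\delta_n\le\eta$ is thus at most $\eta$. Let $n_0\to\infty$ and then $\eta\to0$. $\square$

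## 4. Convergence analysis

In this section we allow more general control laws than (4). Fix a set $F$ of *barred* pairs, which are never played and on which $Q_0=H$. For the other pairs assume only that
$$P(Z_n=u\mid\mathcal F_n)\ge\tfrac14\pi_n(X_n,u)\qquad\text{if }(X_n,u)\notin F. \tag{8}$$
The law (4) satisfies this with $F=\emptyset$. Constants $\Gamma$ may now depend on the sample path unless stated otherwise.

Fix $3/4<\beta_0<\beta<\beta_1<1$ and put $\theta_n=1/\nu_n(x_n)$. This sequence takes each value $1/m$ at most $N$ times. By (5) and Hölder's inequality, with deterministic constants,
$$a_n,b_n\le\Gamma\theta_n^{\beta_0},\qquad\sum_n\theta_n^{\beta_0}\theta_{n+l}^{1/4}\le\Gamma\quad\text{for each }l\ge0. \tag{9}$$

We begin by removing the noise. Let $\xi_n=\alpha(V_n(X_{n+1})-p_{x_n}V_n)$, and define
$$R_n(y)=\sum_{m\ge n}I\{x_m=y\}b_m\xi_m,\qquad \omega_n(y)=I\{y\notin F\}\,(1+\nu_{n-1}(y))^{-1/4}.$$
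The martingale series $\sum_mI\{x_m=y\}b_m\nu_m(y)^{1/4}\xi_m$ is bounded in $L^2$, so it converges almost surely. Summation by parts shows that $R_n$ is well defined, tends to zero, and satisfies $|R_n|\le\Gamma\omega_n$.

Put $\tilde Q_n=Q_n+R_n$. At time $n$ only its component $x_n$ changes, by
$$\Delta_n=b_n\big[k(x_n)+\alpha p_{x_n}V_n-Q_n(x_n)\big]+\alpha b_n(V_{n-\tau_n}-V_n)(X_{n+1}). \tag{10}$$
Define
$$\tilde V_n(i)=\sum_u\pi_n(i,u)\tilde Q_n(i,u),\qquad e_n(y)=k(y)+\alpha p_y\tilde V_n-\tilde Q_n(y).$$
These quantities are not adapted, and we use them only pathwise. The next two lemmas concern the actor (3).

**Lemma 4.** *Almost surely $\sum_n|\Delta_n-b_ne_n(x_n)|<\infty$, and there are $z_n\ge0$ with $\sum_nz_n<\infty$ such that, for all pairs $y$,*
$$e_{n+1}^+(y)\le\big(1-b_nI\{y=x_n\}\big)e_n^+(y)+\alpha p_y(X_n)\pi_n(x_n)\,b_ne_n^+(x_n)+z_n. \tag{11}$$

*Proof.* We have $\omega_n(x_n)=\theta_n^{1/4}$ and $\|V_{m+1}-V_m\|_\infty\le\Gamma\theta_m^{\beta_0}$. Hence (10) gives
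$$|\Delta_n-b_ne_n(x_n)|\le\Gamma b_n\Big[\theta_n^{1/4}+\sum_{j,u}p_{x_n}(j)\pi_n(j,u)\omega_n(j,u)+\sum_{l=1}^{\min(n,\bar\tau)}\theta_{n-l}^{\beta_0}\Big].$$
The first and third terms contribute finite sums, by (9).

For the second, note that $\omega_n\le2\omega_{n+1}$ and $|\pi_{n+1}-\pi_n|\le Ha_n$. Both $\pi_{n+1}$ and $\omega_{n+1}$ are determined by $(\mathcal F_n,Z_n)$. By (8), the double sum is therefore at most
$$\Gamma a_n+8E[\theta_{n+1}^{1/4}\mid\mathcal F_n,Z_n].$$
After multiplication by $b_n$, its sum over $n$ has finite expectation by (9). This proves the first claim.

Next, $\tilde V_n$ changes only at $i=X_n$, and there
$$\tilde V_{n+1}(i)-\tilde V_n(i)=\pi_n(x_n)\Delta_n+\sum_u(\pi_{n+1}-\pi_n)(i,u)\,\tilde Q_{n+1}(i,u).$$
With $Q_n$ in place of $\tilde Q_{n+1}$, the last sum would be $-a_n$ times the variance of $Q_n(i,\cdot)$ under $\pi_n(i,\cdot)$, which is nonpositive. The actual sum is thus at most
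$$\Gamma a_nb_n+\Gamma a_n\sum_u\pi_n(i,u)\omega_n(i,u)\le\Gamma a_nb_n+4\Gamma E[a_n\theta_n^{1/4}\mid\mathcal F_n].$$
This too is summable, by (9).

Substitution in the definition of $e_{n+1}$ gives (11) with $e$ in place of $e^+$. All coefficients are nonnegative, so we may take positive parts. $\square$

Inequality (11) says that updating a pair passes part of its positive residual to its predecessors. To follow this transfer, define for $m<n$
$$w(m,n)=b_n\prod_{m<l<n:\ x_l=x_n}(1-b_l),\qquad K(m,n)=\pi_m(x_m)\,p_{x_n}(X_m)\,w(m,n),$$
and let $K(m,n)=0$ for $m\ge n$. For each pair $y$,
$$\sum_{n>m:\ x_n=y}w(m,n)\le1. \tag{12}$$
The row sums of $K^t$ are therefore at most $N^t$. Discounting cannot absorb such growth. The next lemma replaces it by polynomial growth.

**Lemma 5.** *Almost surely, for every $t\ge1$,*
$$\limsup_{m\to\infty}\sum_nK^t(m,n)\le\big((t+1)N\big)^s .$$

*Proof.* Write $\nu_{m,n}=\nu_n-\nu_m$. Apply the strong law for martingales with bounded increments in the local clocks. It shows that almost surely, for all $-1\le m<n$, all states $i$ and all $y=(j,u)\notin F$,
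$$\nu_{m,n}(i)\ge p_y(i)\,\nu_{m,n}(y)-\Gamma\nu_n(y)^{2/3}, \tag{13}$$
$$\nu_{m,n}(y)\ge\tfrac14\sum_{m<l\le n}I\{X_l=j\}\pi_l(y)-\Gamma\nu_n(j)^{2/3}. \tag{14}$$
Fix such a path, an integer $t$ and $\eta>0$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in all later times. Note that the clocks at time $m$ of all states and pairs that occur from $m$ onwards tend to infinity with $m$.

The row sum in question is the total weight $\prod_{l<t}K(n_l,n_{l+1})$ of the sequences $m=n_0<n_1<\dots<n_t$.

*Step 1: Discarding irregular sequences.* Call a step $(n,n')$ *regular* if, with $y=x_{n'}$,
$$\pi_n(x_n)\ge\eta,\qquad p_y(X_n)>0,\qquad\nu_{n,n'}(y)\le\nu_n(y)^{\beta_1}.$$
Fix $n$ and $y$, and let $r=\nu_n(y)$. The steps violating the third condition have total $w$-weight at most
$$\prod_{1\le l\le r^{\beta_1}}(1-b(r+l))\le\exp\big(-r^{\beta_1-\beta-o(1)}\big)=o(1).$$
Hence the sequences containing an irregular step have total weight at most $tN^t(\eta+o(1))$.

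*Step 2: A regular sequence that returns to a state finds almost the same policy there.* Fix an index $l_0<t$ of a regular sequence, and put $\sigma=n_{l_0}$ and $L=\nu_\sigma(X_\sigma)$. We claim that for $l_0\le l<t$,
$$\nu_{n_l}(X_{n_l})\le L^{1+o(1)},\qquad\nu_{\sigma,n_l}(X_{n_l})\le L^{\beta_1+o(1)}. \tag{15}$$
This is clear for $l=l_0$. Assume it for some $l$ with $l+1<t$. Let $n=n_l$, $n'=n_{l+1}$ and $y=x_{n'}=(j,u)$.

Since $p_y(X_n)>0$, we may apply (13) on $(-1,n]$ and then on $(\sigma,n]$. This gives $\nu_n(y)\le L^{1+o(1)}$ and $\nu_{\sigma,n}(y)\le L^{\beta_1+o(1)}$. By the third regularity condition, these bounds persist until $n'$:
$$\nu_{n'}(y)\le L^{1+o(1)},\qquad\nu_{\sigma,n'}(y)\le L^{\beta_1+o(1)}. \tag{16}$$

Now let $r=\nu_{n'}(j)$. Regularity of the next step gives $\pi_{n'}(y)\ge\eta$. By (3) and (5), the probability of $u$ was at least $\eta/2$ at each of the last $M$ visits to $j$ up to time $n'$, where $M\le r$ and $M=r^{1-o(1)}$. Thus (14) on $(-1,n']$ gives $\nu_{n'}(y)\ge r^{1-o(1)}$. With (16), this yields $r\le L^{1+o(1)}$.

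On $(\sigma,n']$, since $\nu_{\sigma,n'}(j)\le r$, inequality (14) gives
$$\nu_{\sigma,n'}(y)+\Gamma r^{2/3}\ge\frac\eta8\min\{M,\nu_{\sigma,n'}(j)\}\ge\frac{\eta M}{8r}\,\nu_{\sigma,n'}(j).$$
With (16), this yields $\nu_{\sigma,n'}(j)\le L^{\beta_1+o(1)}$ and completes the induction.

If $X_{n_l}=X_\sigma$, then (15) shows that the policy at this state was updated at most $L^{\beta_1+o(1)}$ times in between. Each update has size at most $L^{-1+o(1)}$. Since $\beta_1<1$, the total change is $o(1)$.

*Step 3: Counting.* For a regular sequence, let $\hat\pi(i,\cdot)$ be the policy at state $i$ at the first of the times $n_l$ with $X_{n_l}=i$. By step 2 and the bound $\pi_{n_l}(x_{n_l})\ge\eta$, the weight of the sequence is at most
$$(1+o(1))\prod_{l<t}\hat\pi(x_{n_l})\,p_{x_{n_{l+1}}}(X_{n_l})\,w(n_l,n_{l+1}).$$
Let $0=l_1<\dots<l_q<t$ be the indices at which a new state appears, and let $l_{q+1}=t$. Since $q\le s$, there are at most $(t+1)^s$ choices for these indices.

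Fix one choice, fix the sequence up to index $l_r$, and sum over its continuations up to index $l_{r+1}$. Every row of $\hat\pi$ used in this segment is already determined. Complete these rows arbitrarily to a randomised policy. Then $\hat P(y,(i,u))=p_y(i)\hat\pi(i,u)$ is a stochastic matrix on pairs.

For a given succession of pairs, the sum of the $w$-factors over the times is at most one, by (12). The sum over the pairs is then at most
$$\sum_y\hat P^{\,l_{r+1}-l_r}(y,x_{n_{l_r}})\le N .$$
Each of the at most $s$ segments thus contributes a factor of at most $N$. The regular sequences have total weight at most $(1+o(1))(t+1)^sN^s$. Let $m\to\infty$ and then $\eta\to0$. $\square$

Let $C_\infty$ and $E_\infty$ be the random sets of states and pairs that occur infinitely often.

**Theorem 1.** *Assume (8). For the actor–critic algorithm and for Q-learning, $Q_n$ converges almost surely to a limit $Q_\infty$. There is a random stationary policy $v$ with the following properties.*

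(a) *For $i\in C_\infty$, the action $v(i)$ minimises $Q_\infty(i,\cdot)$, and $(i,v(i))\in E_\infty$.*

(b) *For $(i,u)\in E_\infty$, we have $Q_\infty(i,u)=Q_v(i,u)\ge V_v(i)$.*

(c) *The sum $\sum_nI\{X_n=i\}\pi_n(i,u)$ is finite whenever $u$ does not minimise $Q_\infty(i,\cdot)$. Under (N), it is finite whenever $u\ne v(i)$.*

*Proof.* By Lévy's lemma, every possible successor of a pair in $E_\infty$ lies in $C_\infty$.

Consider first the actor–critic algorithm, and put $f_n=b_ne_n^+(x_n)$. Iterating (11) gives, for row vectors,
$$f\le\varphi+\alpha fK,\qquad \varphi_n=w(-1,n)e_0^+(x_n)+\sum_{0\le m<n}w(m,n)z_m .$$
By (12), $\varphi$ is summable. As $K$ is strictly upper triangular, $f\le\sum_{r\ge0}\alpha^r\varphi K^r$.

Choose $t$ with $\alpha^t((t+1)N)^s<1/2$. By lemma 5, all but finitely many row sums of $\alpha^tK^t$ are at most $1/2$. Since $K$ moves strictly forward in time and has bounded row sums, $\sum_r\alpha^rK^r$ has bounded row sums. Hence $\sum_nf_n<\infty$.

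By lemma 4, the upward increments of the bounded sequence $\tilde Q_n$ are summable. Therefore $\sum_n|\Delta_n|<\infty$. It follows that $Q_n$ converges and that $\sum_nb_n|e_n(x_n)|<\infty$.

Let $i\in C_\infty$, let $u'$ minimise $Q_\infty(i,\cdot)$, and suppose $\gamma=Q_\infty(i,u)-Q_\infty(i,u')>0$. At the $m$th visit to $i$, the quantity $\ln(\pi(i,u)/\pi(i,u'))$ changes by $-(\gamma+o(1))a(m)$. This is below $-2/m$ for large $m$, which proves the first part of (c). It also shows that $V_n(i)\to V_\infty(i):=\min_uQ_\infty(i,u)$.

For $x\in E_\infty$, the residual $e_n(x)$ now converges. Its limit is zero because $\sum_mb(m)=\infty$. Thus
$$Q_\infty(x)=k(x)+\alpha p_xV_\infty,\qquad x\in E_\infty. \tag{17}$$

For Q-learning we use the usual contraction argument (Tsitsiklis 1994). Hold the components outside $E_\infty$ at their final values. The map
$$\Psi(Q)(x)=k(x)+\alpha\sum_jp_x(j)\min_uQ(j,u),\qquad x\in E_\infty,$$
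is an $\alpha$-contraction in the maximum norm. Let $Q_\infty$ be its fixed point. By (10),
$$\tilde Q_{n+1}(x_n)=(1-b_n)\tilde Q_n(x_n)+b_n\big(\Psi(\tilde Q_n)(x_n)+o(1)\big).$$
So the finite number $\limsup_n\|\tilde Q_n-Q_\infty\|_\infty$ is at most $\alpha$ times itself, and vanishes. This gives convergence, (17) and the first part of (c).

The rest applies to both algorithms. At $i\in C_\infty$ some action makes the sum in (c) infinite, and is therefore a minimiser. If it is not barred, it is played infinitely often, by (8). If it is barred, the minimum is $H$ and every action is a minimiser. In either case $v(i)$ can be chosen as in (a). Define $v$ arbitrarily elsewhere. The set $C_\infty$ is closed under $v$, so (17) gives $V_\infty=V_v$ on it, and (b) follows.

Finally assume (N), and let $i\in C_\infty$ and $u\ne v(i)$. If $(i,u)\in E_\infty$, then $u$ is not a minimiser, by (b) and (N). If $(i,u)$ is barred, it is not a minimiser because $V_v(i)<H$. In the remaining case the sum in (c) is finite by (8) and Lévy's lemma. $\square$

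## 5. Exploration issues

Theorem 1 says that the algorithm solves the MDP restricted to the pairs that it keeps trying. We now identify those pairs.

**Lemma 6.** *Assume (N), (6) and (8). Suppose that almost surely, for all large $n$, the conditional law of $Z_n$ is $\rho_n$ conditioned on the actions that are not barred. Let $v$ be as in theorem 1 and put*
$$g(i)=\min\Big\{l\in\{0,\dots,D\}:\ \sum_n\epsilon_n^{D-l}I\{X_n=i\}=\infty\Big\},\qquad\min\emptyset=\infty .$$
*Then almost surely $\min g=0$, and for $0\le l\le D$,*
$$\Big\{x:\sum_n\epsilon_n^{D-l}I\{x_n=x\}=\infty\Big\}=\big\{(i,u)\notin F:\ g(i)+I\{u\ne v(i)\}\le l\big\}. \tag{18}$$
*Each of these sets is balanced.*

*Proof.* The first claim follows from (6). By theorem 1(c), the conditional probability of playing $v(X_n)$ tends to one. That of any other unbarred action $u$ eventually lies between $\epsilon_n/|A|$ and $2(\epsilon_n+\pi_n(X_n,u))$, and the terms $\pi_n(X_n,u)$ that occur here have a finite sum. Lévy's lemma gives (18).

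By the same lemma, $i\to j$ is an edge of the set (18) exactly when
$$\sum_n\epsilon_n^{D-l}I\{X_n=i,X_{n+1}=j\}=\infty .$$
Entries to and exits from any set of states alternate, and the weights are nonincreasing. So the weighted numbers of entries and of exits are finite or infinite together. This is balance. $\square$

We return to the feedback law (4).

**Theorem 2.** *Assume (N). The following hold for the actor–critic algorithm and for Q-learning.*

(a) *If $\sum_n\epsilon_n^{d^*}=\infty$, the control is asymptotically optimal from every initial condition.*

(b) *If $\sum_n\epsilon_n^{d^*}<\infty$ and $Q_0\equiv H$, the control fails to be asymptotically optimal for some initial state. If the MDP is communicating, it fails for every initial state.*

*Without (N), the conclusion of (a) still holds when $\sum_n\epsilon_n^s=\infty$.*

Here *communicating* means that the graph of $S\times A$ is strongly connected. In terms of the rewards $1-k$, the choice $Q_0\equiv H$ is the customary initialisation at zero.

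*Proof.* We start with the last assertion. Let
$$U_l=\Big\{i:\sum_n\epsilon_n^{s-l}I\{X_n=i\}=\infty\Big\},\qquad 0\le l\le s .$$
Then $U_0\ne\emptyset$. Let $l<s$. By Lévy's lemma and the monotonicity of $\epsilon_n$, every action at a state of $U_l$ is played infinitely often, and all its successors lie in $U_{l+1}$. The states reachable from $U_0$ therefore lie in $U_{s-1}$. They form a set closed under all actions, so this set is $C_\infty$, and $E_\infty=C_\infty\times A$. By theorem 1(b), $Q_\infty=Q^*$ on $E_\infty$. By theorem 1(c), $E[\Phi(x_n)\mid\mathcal F_n]\to0$ almost surely, which gives (1).

In the rest of the proof we may therefore assume that (6) holds for some finite $D$.

(a) Here $D\ge d^*$. By lemma 6 with $F=\emptyset$, the policy $v$ and the sets $S_l=\{g\le l\}$ form a random well of depth $D+1$, with $E_D=E_\infty$. It is connected, since the trajectory eventually uses only its edges and visits all its states infinitely often. It satisfies (T1) by theorem 1(b). Its depth exceeds $d^*$, so it violates (T2). Thus $v$ chooses optimal actions on $S_0$.

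There are finitely many wells of this depth. Fix one, and consider the event that it is the well obtained. On this event, for large $n$,
$$\delta_n\le1-\pi_n(X_n,v(X_n))+\epsilon_nI\{X_n\notin S_{D-1}\}.$$
This is summable, by theorem 1(c) and the definition of $S_{D-1}$ (or by (6) when $D=0$). By lemmas 2 and 3, the probability of this event together with $X_n\notin S_0$ tends to zero. The same is true with $Z_n\ne v(X_n)$ in place of $X_n\notin S_0$, because $\rho_n(v(X_n))\to1$ on the event. Summing over the wells gives (1).

(b) Now $D+1\le d^*$, so there is a connected trap of depth $D+1$. Denote its policy by $v$ and use the notation of § 3. Take $X_0\in C$, or any $X_0$ if the MDP is communicating. We construct an auxiliary law $\tilde P$ under which the algorithm is caught in the trap, and then compare it with the true law $P$.

Bar the pairs $F=(C\times A)\setminus E_D$. By (T1) and (N), there is $\zeta>0$ such that, for $i\in C$,
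$$H-V_v(i)>4\zeta,\qquad Q_v(i,u)-V_v(i)>4\zeta\quad\text{if }(i,u)\in E_D,\ u\ne v(i).$$
Let $r_n=\max_{x\in E_D}|Q_n(x)-Q_v(x)|$.

Under $\tilde P$ the transitions, delays and updates follow the same rules as before. Actions are drawn from a law $\tilde\rho_n$ with two modes.

- In the *normal* mode, $\tilde\rho_n$ is $\rho_n$ conditioned on the unbarred actions.
- In the *search* mode, it is the equal mixture of that law and the uniform law on the unbarred actions.

Start in the search mode. Switch to the normal mode when $X_n\in C$ and $r_n\le\zeta$. Switch back when $r_n\ge2\zeta$.

Condition (8) holds in both modes. The process reaches $C$ almost surely and stays there. By theorem 1, $r_n$ converges, so there are only finitely many switches.

Suppose the search mode lasted for ever. Strong connectivity would then give $E_\infty=E_D$. By theorem 1(b), $Q_\infty$ would solve the dynamic programming equations of the MDP restricted to $E_D$. By (T1) their unique solution is $Q_v$. Thus $r_n\to0$, forcing a switch, which is a contradiction.

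So the mode is eventually normal, and $\lim r_n\le2\zeta$. By the choice of $\zeta$, the action $v(i)$ is the unique minimiser of $Q_\infty(i,\cdot)$ for each $i\in C$. The policy of theorem 1 therefore agrees with $v$ on $C_\infty$. Lemmas 6 and 1 give $g=h$ on $C$. Consequently, $\tilde P$-almost surely,
$$\sum_n\big[1-\pi_n(X_n,v(X_n))+\epsilon_nI\{X_n\notin S_{D-1}\}\big]<\infty. \tag{19}$$
In particular $\sum_n\delta_n<\infty$. Take $i\in S_0$ as in (T2), and let $x=(i,v(i))$. Lemmas 2 and 3, together with $\tilde\rho_n(v(X_n))\to1$, yield
$$\limsup_n\tilde P(x_n=x)\ge c_i>0 .$$

Since $\rho_m>0$, the law $\tilde P$ has a density with respect to $P$ on the history up to $Z_n$, namely
$$L_n=\prod_{m\le n}\frac{\tilde\rho_m(Z_m)}{\rho_m(Z_m)} .$$
After the last switch, the $m$th factor is $1/(1-\chi_m)$, where $\chi_m<1$ is the mass that $\rho_m$ gives to barred actions. By (19), $\sum_m\chi_m<\infty$. So $\sup_nL_n<\infty$ holds $\tilde P$-almost surely.

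Choose $M$ with $\tilde P(\sup_nL_n>M)\le c_i/2$. Then
$$\tilde P(x_n=x)\le M\,P(x_n=x)+c_i/2 .$$
Hence $\limsup_nP(x_n=x)>0$. As $\Phi(x)>0$, condition (1) fails. $\square$

The criterion also determines the best schedule. Define the regret by $\mathcal R_n=\sum_{m<n}\Phi(x_m)$.

**Theorem 3.** *Assume (N), and consider either algorithm with any initial condition. Every schedule with $\sum_n\epsilon_n^{d^*}=\infty$ satisfies, almost surely,*
$$\limsup_{n\to\infty}\frac{\ln\mathcal R_n}{\ln n}\ge1-\frac1{d^*}.$$
*For $\epsilon_n=\frac12(n+1)^{-1/d^*}$ one has $\mathcal R_n=n^{1-1/d^*+o(1)}$ almost surely.*

*Proof.* Each state has a suboptimal action, so $E[\Phi(x_n)\mid\mathcal F_n]\ge c\epsilon_n$ for some $c>0$. By Lévy's lemma, $\mathcal R_n\ge cn\epsilon_n/2$ for large $n$. For every $\eta>0$, divergence of the series forces $\epsilon_n\ge n^{-(1+\eta)/d^*}$ infinitely often. This gives the lower bounds in both assertions.

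For the stated schedule, (6) holds with $D=d^*$. Take the well found in the proof of theorem 2(a). Regret is incurred only when $Z_m\ne v(X_m)$ or $X_m\notin S_0$.

By theorem 1(c) and Lévy's lemma, the first event occurs $O(\sum_{m<n}\epsilon_m)$ times before $n$. For the second, consider a chain $Y$ as in lemma 2. Outside $S_0$ we have $h\ge1$, so (7) applies with $q=D-1$. It gives
$$\epsilon_n^{D-1}\sum_{n_0\le m<n}P(Y_m\notin S_0)\le\Gamma+\Gamma\sum_{m<n}\epsilon_m^D=O(\ln n).$$
Apply Markov's inequality and the Borel–Cantelli lemma along $n=2^r$. They show that, almost surely, $Y$ spends at most $n^{1-1/D+o(1)}$ steps outside $S_0$ before time $n$. Lemma 3 transfers this bound to $X$. $\square$

## 6. Examples

### 6.1 *Example 1*

Suppose some state $i_0$ can be reached from every state under every stationary policy. This is so in episodic problems with a fixed starting state, and in both queueing models of Borkar & Konda (1997).

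In a well, each $S_l$ contains $i_0$, and by balance each of its states is reachable from $i_0$ in the graph of $E_l$. By induction, $S_l$ is the set of states reachable from $i_0$ with at most $l$ departures from $v$. Conversely, these sets always form a well.

Let $\ell(v)$ be the least number of departures from $v$ needed to go from $i_0$ to a state $i$ with $\min_uQ_v(i,u)<V_v(i)$. Then
$$d^*=1+\max_v\ell(v),$$
the maximum being over the policies that use a suboptimal action in their recurrent class. In particular, suppose that (N) holds and every stationary policy is irreducible. Then $d^*=1$, and the criterion is $\sum_n\epsilon_n=\infty$.

### 6.2 *Example 2*

Consider the familiar combination lock, with $A=\{0,1\}$ and $s\ge2$. Action 0 returns to state 1, and action 1 moves from $i$ to $\min(i+1,s)$. Let action 0 cost $1/2$. Let action 1 cost $1/2+\eta$ at states $i<s$ and nothing at $s$.

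For small $\eta>0$, action 0 is not optimal at state 1. The policy $v\equiv0$, with $S_l=\{1,\dots,l+1\}$, is then a trap of depth $s$. This survives a small perturbation of the costs that enforces (N).

Combined with theorem 2, the example shows that a schedule works for all MDPs with $s$ states if and only if $\sum_n\epsilon_n^s=\infty$. It works for all finite MDPs if and only if this holds for every $s$. By monotonicity, that is equivalent to $\limsup_n\ln\epsilon_n/\ln n=0$.

Now keep the transitions, take $\alpha<1/2$, and let actions 0 and 1 cost $0$ and $1/2$ everywhere. Then $Q_v(i,0)<Q_v(i,1)$ for all $v$ and $i$, so (N) holds and $d^*=1$. The schedule $\epsilon_n=1/(n+2)$ is asymptotically optimal, and the resulting well has $S_0=\{1\}$. By (18), at every other state at most one action is played infinitely often. So trying every pair infinitely often is not necessary for asymptotic optimality.

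### 6.3 *Example 3*

Place $s\ge2$ states on a ring. Action 0 stays put and action 1 moves one step clockwise. Under $v\equiv0$, reaching the farthest state takes $s-1$ random actions, as in example 2.

However, in any well of depth at least two, $E_1$ contains a clockwise edge. By balance its graph contains the whole ring, so $S_1=S$. Since the sets of a trap increase strictly, $d^*\le2$ for every $s$ and all costs. The random actions need not come in quick succession here, because the process waits between them without losing ground.

## 7. Further directions

*Ties:* When (N) fails, we have proved only the sufficient condition $\sum_n\epsilon_n^s=\infty$. An exact criterion would have to account for how the algorithm divides its choices among tied actions.

*Other actors and critics:* Lemma 5 uses the bound $a(m)\le m^{-1+o(1)}$. We have not determined whether theorem 1 holds for all step-sizes with $a(m)=o(b(m))$. Nor have we treated a critic that stores state values alone.

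*Finite horizons:* Theorem 3 gives an almost sure growth exponent. It does not bound the time needed to leave the last trap, which may dominate the expected regret.

*Computing the depth:* The definition of $d^*$ ranges over all stationary policies. Its computational complexity, and good bounds for structured models such as queueing networks, remain to be found.
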